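# A Short Proof of Feasibility and Stability for Convergence-Filter Economic MPC with Checked Horizon Reductions

Claude

*Autonomous unpublished manuscript*

## Abstract

This note gives a short proof of the feasibility and stability theorems of He, Xiong, Li and Du for variable-horizon Economic Model Predictive Control (EMPC) with convergence filters, after a correction to their algorithm. Some correction is necessary: for each of the three filters and every value of the filter parameter, one of the printed theorems fails on an example with horizon reductions. We therefore accept a shorter horizon only after checking two conditions that the original analysis asserts to hold automatically. With this check, and under the original assumptions, one trajectory estimate yields recursive feasibility, the original bound on the entry time, and asymptotic stability thereafter. For nondecreasing horizons the algorithm is unchanged.

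## 1 INTRODUCTION

EMPC optimizes an operating cost that need not measure the distance to a steady state, so convergence has to be secured separately. One route is dissipativity [2]. Another is to constrain an auxiliary stabilizing cost [3], [4]. He, Xiong, Li and Du [1] take the second route, with three choices of bound, called convergence filters, a variable horizon, and no terminal constraint. Their main result [1, Theorems 1 and 2] asserts recursive feasibility, entry into a target set within an explicit number of steps, and asymptotic stability thereafter.

The ingredients of such an analysis are known. Limón et al. [5] introduced the cost level that forces a prediction to meet the terminal set, and compared a state inside that set with a final state outside it. See [6] for a recent use. Switching to the local controller at the last predicted visit to the terminal set is the construction of [1] and [7]. Bounding the entry time by counting cost decrements goes back to dual-mode MPC [8], [9], and testing a decrease when adapting the horizon appears in [10]. The only proof of the theorems of [1] known to us is the original. It uses four lemmas, three cases for the candidate cost, two separate feasibility arguments, and an external monotonicity result.

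This note replaces that argument by one lemma and one chain of inequalities. A single estimate for the spliced trajectory covers all three cases, and writing the filters in a common form covers all three filters. No outside result is used.

The printed theorems are false when horizon reductions are unrestricted (Section 6), so we do not prove them verbatim. We prove their conclusions, with the same assumptions and the same constant, for the algorithm with a check on horizon reductions. The check changes nothing on any run for which the assertions of [1] are true.

***Notation:*** The symbols largely follow [1]. Empty sums are zero, and positive definite functions are understood to be continuous. As in [1], minima over nonempty feasible sets are taken to be attained.

## 2 PROBLEM DESCRIPTION

Consider the constrained system

$$
x_{k+1}=f(x_k,u_k),\qquad x_k\in\mathbf X,\quad u_k\in\mathbf U, \tag{1}
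$$

where $\mathbf X\subset\mathbb R^n$ and $\mathbf U\subset\mathbb R^m$ are compact. The economic stage cost $L_e$ has its unique optimal steady state at the origin. The aim is to steer the state there while optimizing $L_e$ over a horizon $N_k\ge1$.

A *plan* of length $N$ from $x_0$ is an input sequence $\mathbf u=(u_0,\dots,u_{N-1})$ whose trajectory $x_0,\dots,x_N$ satisfies $(x_i,u_i)\in\mathbf X\times\mathbf U$ for $i<N$. Its auxiliary cost is

$$
J_a(x_0,\mathbf u,N)=\sum_{i=0}^{N-1}L_a(x_i,u_i)+\lambda V(x_N),\qquad \lambda\ge1 .
$$

Write $V_a^*(x_0,N)$ for the least auxiliary cost of such a plan, or $+\infty$ if there is none. The following assumption collects (8) and Assumption 1 of [1].

**Assumption 1.** For some $\alpha>0$, the set $\mathbf X_f=\{x:V(x)\le\alpha\}$ lies in $\mathbf X$. For all $u\in\mathbf U$, we have $L_a(x,u)\ge d>0$ outside $\mathbf X_f$ and $L_a(x,u)\ge\underline\gamma_0(x)$ on $\mathbf X_f$, with $\underline\gamma_0$ positive definite. There are a feedback $K$ and $\mathcal K_\infty$ functions $\alpha_1,\alpha_2$ such that every $x\in\mathbf X_f$ satisfies $K(x)\in\mathbf U$ and

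$$
\alpha_1(\|x\|)\le V(x)\le\alpha_2(\|x\|),\qquad
V(f(x,K(x)))\le V(x)-L_a(x,K(x)). \tag{2}
$$

In particular, $L_a$ and $V$ are nonnegative, and $K$ does not increase $V$ on $\mathbf X_f$. The target set is $\mathbf X_\psi=\{x:V(x)\le\psi\}$, where $0<\psi\le\alpha$.

## 3 VARIABLE-HORIZON EMPC WITHOUT TERMINAL STATE CONSTRAINTS

### 3.1 Optimal Control Problem and Spliced Trajectory

Given a horizon $N_k$ and a bound $\Pi_k$, the controller solves

$$
\min_{\mathbf u}\ \sum_{i=0}^{N_k-1}L_e(x_{i|k},u_{i|k})
\quad\text{over plans from }x_k\text{ with }J_a(x_k,\mathbf u,N_k)\le\Pi_k. \tag{3}
$$

Denote the solution by $\mathbf u_k^*$, with states $x^*_{i|k}$, and put

$$
W_k=J_a(x_k,\mathbf u_k^*,N_k),\qquad \ell_k=L_a(x_k,u^*_{0|k}).
$$

The next lemma is the only trajectory estimate we need.

**Lemma 1.** Under Assumption 1, let a plan $(x_i,u_i)$ of length $N$ have auxiliary cost at most $Nd+\lambda\alpha$. Then there is a last index $p\le N$ with $x_p\in\mathbf X_f$. Let $(z_i,v_i)_{i\ge0}$ be the *spliced trajectory* from $x_0$, which uses $v_i=u_i$ for $i<p$ and $v_i=K(z_i)$ for $i\ge p$. It stays in $\mathbf X\times\mathbf U$, and for $0\le s\le N\le M$,

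$$
\sum_{i=s}^{M-1}L_a(z_i,v_i)+\lambda V(z_M)\ \le\ \sum_{i=s}^{N-1}L_a(x_i,u_i)+\lambda V(x_N). \tag{4}
$$

**Proof.** A plan that avoids $\mathbf X_f$ costs more than $Nd+\lambda\alpha$, so $p$ exists. Moreover $V(x_p)\le V(x_N)$, because either $p=N$ or $V(x_p)\le\alpha<V(x_N)$.

From time $p$ on, (2) keeps $(z_i,v_i)$ in $\mathbf X_f\times\mathbf U$ and gives $V(z_i)\le V(x_p)$. Let $q=\max\{p,s\}$. Summing (2) from $q$ to $M-1$ and using $\lambda\ge1$, we bound the left side of (4) by

$$
\sum_{i=s}^{q-1}L_a(x_i,u_i)+\lambda V(z_q).
$$

This is at most the right side, since $q\le N$, $L_a\ge0$ and $V(z_q)\le V(x_N)$. $\square$

### 3.2 Convergence Filters and Horizon Selection

For a prospective horizon $N\ge N_k$, let $\bar{\mathbf u}(N)=(v_1,\dots,v_N)$ be taken from the spliced trajectory of $\mathbf u_k^*$. This is the candidate of [1, (17), (21)]. For $N<N_k$, the candidate of [1] is spliced at the last visit to $\mathbf X_f$ not later than $N$. Define

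$$
g^1(N)=V_a^*(x_{k+1},N),\qquad
g^2(N)=J_a(x_{k+1},\bar{\mathbf u}(N),N),\qquad
g^3=W_k-\ell_k,
$$

with $g^2(N)=+\infty$ if the construction yields no plan from $x_{k+1}$. For $\kappa\in(0,1]$, the three filters [1, (26), (28), (29)] are

$$
\Pi^j(N)=(1-\kappa)W_k+\kappa g^j(N),\qquad j=1,2,3. \tag{5}
$$

The iterative processes of [1] search upward, starting one step before the first predicted visit to $\mathbf X_f$. They return the first horizon $\tilde N\le N_k$ that satisfies

$$
g^j(\tilde N)\le\Pi^j(\tilde N)\le\tilde Nd+\lambda\alpha. \tag{6}
$$

Values below 1, for which $J_a$ is not defined, are skipped. With user-chosen $\upsilon_k\in[0,1]$ and integers $\varsigma_k\ge0$, the proposed horizon is

$$
N'=\max\{\lceil\upsilon_k\tilde N+(1-\upsilon_k)N_k\rceil+\varsigma_k,\ 1\}. \tag{7}
$$

**Definition 1.** A horizon $N$ is *safe* for filter $j$ if

$$
g^1(N)\le g^j(N)\le g^3\qquad\text{and}\qquad\Pi^j(N)\le Nd+\lambda\alpha. \tag{8}
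$$

> **Algorithm (one time step)**
>
> **Step 1.** If $x_k\in\mathbf X_\psi$, apply $K(x_k)$ and skip the remaining steps.
>
> **Step 2.** Solve (3). If some $x^*_{i|k}$ with $i\ge1$ lies in $\mathbf X_f$, apply $u^*_{0|k}$. Otherwise apply $K(x_k)$.
>
> **Step 3.** Choose a filter $j$ and compute $N'$ from (6) and (7).
>
> **Step 4 (check).** If $N'<N_k$ and $N'$ is not safe, replace $N'$ by $N_k$.
>
> **Step 5.** Set $N_{k+1}=N'$ and $\Pi_{k+1}=\Pi^j(N_{k+1})$.

Without Step 4, this is the algorithm of [1].

**Remark 1.** The first condition in (8) is equivalent to $\Pi^1\le\Pi^j\le\Pi^3$, which [1, Lemma 4] asserts for every proposed horizon. The second is asserted in [1, Theorem 1]. Thus Step 4 intervenes only at a step where one of those assertions is false. In particular, it never intervenes when the horizons are nondecreasing.

## 4 THEORETICAL PROPERTIES

**Theorem 1.** Let Assumption 1 hold, let $x_0\in\mathbf X\setminus\mathbf X_\psi$, and let (3) be feasible at $k=0$ with $\Pi_0\le N_0d+\lambda\alpha$. Run the algorithm, including Step 4, with any choice of filters. Then the constraints in (1) hold at all times. Whenever $x_k\notin\mathbf X_\psi$, problem (3) is feasible and $\Pi_k\le N_kd+\lambda\alpha$.

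**Proof.** Suppose that $x_k\notin\mathbf X_\psi$ and that the last two claims hold at time $k$. Apply Lemma 1 to $\mathbf u^*_k$. Step 2 applies $K(x_k)$ if $p=0$ and $u^*_{0|k}$ if $p\ge1$. In both cases it applies $v_0\in\mathbf U$, so $x_{k+1}=z_1\in\mathbf X$.

For $N\ge N_k$, inequality (4) with $s=1$ and $M=N+1$ reads $g^2(N)\le g^3$. Hence

$$
g^1(N)\le g^2(N)\le g^3\le W_k\le\Pi_k\le Nd+\lambda\alpha .
$$

By (5), every $N\ge N_k$ is therefore safe for every filter. In particular, $N_k$ passes (6), so Step 3 is well defined. After Step 4, the horizon $N_{k+1}$ is safe.

Safety gives $\Pi_{k+1}\le N_{k+1}d+\lambda\alpha$. It also gives $g^1\le g^j\le g^3\le W_k$ at $N_{k+1}$, so (5) yields

$$
0\le V_a^*(x_{k+1},N_{k+1})\le\Pi_{k+1}\le W_k-\kappa\ell_k\le\Pi_k-\kappa\ell_k. \tag{9}
$$

The second inequality says that (3) is feasible at time $k+1$, which completes the induction. Once the state is in $\mathbf X_\psi$, it stays there under admissible inputs by (2). $\square$

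For $0<\varepsilon\le\alpha$, define

$$
\tau_\varepsilon=\inf\{L_a(x,u):(x,u)\in\mathbf X\times\mathbf U,\ V(x)>\varepsilon\},
$$

and write $\tau=\tau_\psi$.

**Theorem 2.** Under the conditions of Theorem 1, $\tau>0$, and the state enters $\mathbf X_\psi$ after at most

$$
S_\psi=\frac{N_0d+\lambda\alpha}{\kappa\tau}
$$

steps. It then remains in $\mathbf X_\psi$, where the origin is asymptotically stable for the closed loop.

**Proof.** If $V(x)>\varepsilon$, then either $L_a(x,u)\ge d$, or $x\in\mathbf X_f$ and $\|x\|\ge\alpha_2^{-1}(\varepsilon)$. The function $\underline\gamma_0$ is bounded away from zero on the compact set $\{x\in\mathbf X:\|x\|\ge\alpha_2^{-1}(\varepsilon)\}$. Hence $\tau_\varepsilon>0$.

If $x_0,\dots,x_{t-1}\notin\mathbf X_\psi$, then (9) gives $0\le\Pi_t\le\Pi_0-\kappa\tau t$, so $t\le S_\psi$.

From the entry time $T$ on, the input is $K(x_k)$ and $V$ does not increase. Thus $\|x_k\|\le\alpha_1^{-1}(\alpha_2(\|x_T\|))$, which is stability. By (2), $V$ drops by at least $\tau_\varepsilon$ at each step at which it exceeds $\varepsilon$. There are at most $\psi/\tau_\varepsilon$ such steps, so $V(x_k)\to0$ and $x_k\to0$. $\square$

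## 5 DISCUSSION ON THE CHECK AND EXTENSIONS

**The gap in the original argument.** Sub-case A.2.2 of [1, Lemma 3] infers $x^*_{N_k|k}\notin\mathbf X_f$ from the fact that the splice occurs before time $N_k$. This is valid for $N_{k+1}\ge N_k$. With a shorter horizon, the splice may discard later states of $\mathbf X_f$ at which $V$ is much smaller, and the cost can then rise.

**A test without optimization.** Since $g^1\le g^2$, the two inequalities $g^2(N)\le g^3$ and $\Pi^3(N)\le Nd+\lambda\alpha$ make $N$ safe for all three filters at once. They require only function evaluations and hold for every $N\ge N_k$. Using them in Step 4 keeps both theorems valid and bounds all three filter values simultaneously.

**Moving the check into the search.** For $j=1,3$, one may drop Step 4 and instead add the single inequality $g^1(\tilde N)\le g^3$ to (6). The search still stops by $N_k$, and it now returns a safe horizon. In particular, $g^1(\tilde N)\le\tilde Nd+\lambda\alpha$. Lemma 1 with $s=0$, applied to a minimizing plan, gives $g^1(N)\le g^1(\tilde N)$ for all $N\ge\tilde N$. Since $g^3$ does not depend on $N$, all these horizons are safe, including the one in (7).

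**Inexact optimization.** The proofs use only the feasibility of $\mathbf u^*_k$. Any feasible point of (3) may therefore replace the minimizer, as in suboptimal MPC [9].

## 6 ILLUSTRATIVE EXAMPLES

Both examples run the algorithm of [1], that is, without Step 4. Take $\lambda=d=1$, $N_0=3$ and $\upsilon_k=1$, with $\varsigma_k=0$ for even $k$ and $\varsigma_k=2$ for odd $k$. In both examples $\mathbf X_f=\mathbf X$, so the search starts at horizon 1. It will return $\tilde N=1$, making the horizons $3,1,3,1,\dots$

**Example 1 (infeasibility and a periodic orbit).** Let $\kappa=1$ and

$$
x^+=\tfrac12x+u,\qquad \mathbf X=[-6,6],\qquad \mathbf U=\{-8,0,3\},\qquad L_e=u,
$$

$$
L_a=|x|+|u|,\qquad V=200|x|,\qquad K=0,\qquad \alpha=1200,\qquad \psi=200 .
$$

Assumption 1 holds. The admissible steady states are $(0,0)$ and $(6,3)$, so the origin is the unique optimal one. Start at $x_0=2$ with $\Pi_0=26$.

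A three-step plan from $2$ ends at $(1+u_0+2u_1+4u_2)/4$. This vanishes only for the inputs $(3,-8,3)$, whose trajectory $2,4,-6,0$ has auxiliary cost $26$ and economic cost $-2$. Zero inputs have auxiliary cost $53.5$ and economic cost $0$. Every other plan has auxiliary cost at least $5+50=55$. Hence (3) selects $(3,-8,3)$ for every bound in $[26,53.5]$.

At $x_1=4$ we have $g^1(1)=g^2(1)=404$, attained only by $u=0$, while $g^3=21$. Horizon 1 passes (6) for every filter.

- With filter 3, the bound is $21<404$, so (3) is infeasible at $k=1$.
- With filter 1 or 2, the bound is $404$ and the state returns to $2$. The horizon is again 3, and the bound is $26$ or $53.5$, respectively. The closed loop is $2,4,2,4,\dots$ and never enters $\mathbf X_\psi=[-1,1]$.

Step 4 would have rejected horizon 1, because $404>21$.

**Example 2 (failure for every $\kappa$).** Fix $\kappa\in(0,1]$ and an integer $h\ge6/\kappa$. Put $w_r=3+\kappa(h-r)$, $\alpha=w_0$ and $\psi=1$. Let $x^+=u$, and let $\mathbf X=\mathbf U$ consist of $0$ and distinct nonzero integers $a_0,\dots,a_{h+1}$, $b_0,\dots,b_h$, $c_0,\dots,c_h$. Set

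$$
V(0)=0,\qquad V(a_r)=w_r+\kappa-1,\qquad V(b_r)=V(c_r)=w_r,
$$

with $V>\alpha$ and $L_a=1$ outside $\mathbf X$. Note that $V(a_{r+1})=w_r-1$. The stage costs on $\mathbf X\times\mathbf U$ are as follows, and every unlisted move costs $\alpha+1$.

| Move | $L_a$ | Chosen by $K$ |
|---|---|---|
| $0\to0$ | $0$ | yes |
| $a_r\to0$ | $V(a_r)$ | yes |
| $a_r\to b_r$ | $1$ | no |
| $b_r\to a_{r+1}$ | $1$ | yes |
| $b_r\to c_r$ | $1$ | no |
| $c_r\to0$ | $w_r-2$ | yes |

Let $L_e=-1$ when $u\ne x$, $L_e=1$ when $u=x\ne0$, and $L_e(0,0)=0$. The origin is the unique optimal steady state. Assumption 1 holds with $\underline\gamma_0=\min\{1,|x|\}$, and we have $\mathbf X_\psi=\{0\}$ and $\tau=1$. Start at $a_0$ with $\Pi_0=w_0$.

Suppose the state is $a_r$ with $r\le h$, the horizon is 3, and the bound is $w_r$. Exactly two plans are feasible: $a_r,0,0,0$, with auxiliary cost $V(a_r)$, and $a_r,b_r,c_r,0$, with auxiliary cost $w_r$. Problem (3) selects the second, so $W_k=w_r$ and $\ell_k=1$. At $b_r$ we have $g^1(1)=g^2(1)=w_r$, and horizon 1 passes (6) for every filter.

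- With filter 3, the bound is $w_r-\kappa<g^1(1)$, so (3) is already infeasible at $k=1$.
- With filter 1 or 2, the bound stays at $w_r$, which forces the move to $a_{r+1}$. There $g^1(3)=g^2(3)=w_r-1$, so the next bound is $w_r-\kappa=w_{r+1}$ and the pattern repeats. Thus $x_{2h}=a_h\notin\mathbf X_\psi$, although $S_\psi=h+6/\kappa\le2h$.

For every $\kappa\in(0,1]$, therefore, [1, Theorem 1] fails for filter 3, and [1, Theorem 2] fails for filters 1 and 2.

## 7 CONCLUSION

This note derived the feasibility and stability guarantees of convergence-filter EMPC from the splice estimate (4) and the chain (9). The proof covers the original algorithm when the horizon never decreases, and arbitrary horizon changes when reductions are checked against (8). The examples show that, without a further restriction on reductions, the guarantees fail for each of the three filters.
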